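# The Bandwidth of Auction-Based Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auction-based scheduling composes independently designed policies, called tenders, by letting them bid real numbers for each move. We ask how many *bits* are needed for the same guarantee, namely that each tender surely meets any objective whose threshold is below its budget, whatever the others do. We fix positive budgets whose sum is less than 1, and consider deterministic schedulers that know neither the graph nor the objectives. For two tenders on general graphs, with a scheduler that selects the tender who moves, the optimal cost of the first $t$ steps is $(\frac12+o(1))\,t\log_2 t$ bits. For any fixed number $k\ge2$ of tenders on graphs of out-degree at most two, with a scheduler that selects the move itself, $kt+O(\sqrt t\log t)$ bits suffice, and $kt+\sqrt t/22$ bits are necessary for infinitely many $t$. The second scheduler is obtained by the probabilistic method.

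## 1 Introduction

Components that share an actuator must communicate to decide what it does next. For example, the navigation and charging modules of a robot may disagree on its direction, and must settle the matter over a bus of fixed width.

Avni, Mallik, and Sadhukhan [3] resolve such conflicts by auctions. Each of two objectives is assigned to a *tender* with a budget. In each step, the higher bidder pays the other tender and chooses the next vertex of a graph. If the budget of a tender exceeds the *threshold* of its objective, then the tender can be made *robust*: it meets its objective against every partner. Hence two objectives whose thresholds sum to less than 1 can be handled separately. The auction is the same for all graphs and objectives.

Bids, however, are real numbers. Rounding them loses budget in every step, so the obvious implementation uses longer and longer bids. This suggests the following question.

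> *How many bits must the tenders send to any scheduler that offers the guarantee of the auction? Does a channel of fixed width suffice?*

We fix positive budgets with sum below 1, consider deterministic schedulers that do not depend on the graph or the objectives, and count the bits sent before the $t$-th move. The answer depends on the setting.

**(a) Turn schedulers** select a tender, which then moves, as in [3]. Announcing the move is free of charge. For two tenders on general graphs, the optimal cost is $(\frac12+o(1))\,t\log t$ (Thm. 1). Thus no fixed width suffices. The optimum is attained by a variant of the auction with about $\sqrt t$ unevenly spaced prices in step $t$.

**(b) Action schedulers** select the move itself. We study them on binary graphs, the class that [3] singles out. For any fixed number $k\geq2$ of tenders, $kt+O(\sqrt t\log t)$ bits suffice (Thm. 2). This is asymptotically one bit per tender per step, the cost of merely naming a preferred successor. The rate is optimal, and so is the second term, up to the logarithm and for infinitely many $t$. Thus, after a constant start-up delay, a channel of $k+\eta$ bits per step suffices for every $\eta>0$, and a channel of exactly $k$ bits per step never does.

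The upper bounds hold for arbitrary objectives. The lower bounds hold already for reachability, on graphs that grow with $t$. If an action scheduler knows a bound $N$ on the number of vertices and the objectives are parity objectives, then $(k+o(1))\log N$ bits *in total* are necessary and sufficient (Cor. 1).

## 2 Preliminaries

Logarithms are to base 2. Constants in $O(\cdot)$ may depend on the number of tenders and on their budgets.

*Graphs.* A graph $\mathcal G=\langle V,v^0,E\rangle$ is finite and directed, and every vertex has a successor; sinks carry self-loops. Paths start at $v^0$. An *objective* is any set of infinite paths. In a *binary* graph, each vertex has at most two outgoing edges, labelled 0 and 1 (a sole edge has both labels). A word over $\{0,1\}$ then determines a path.

*Thresholds.* In the bidding game for an objective $\Phi$, a protagonist and an opponent share a total budget of 1. In each step both bid, and the higher bidder pays its bid to the other and moves. Strategies may depend on the history. The *threshold* $\mathit{Th}(\Phi)$ is the infimum of the initial budgets with which the protagonist can force $\Phi$, and is 1 if there are none. We let the opponent win ties. This does not affect thresholds, since the protagonist can add $\eta2^{-t}$ to its $t$-th bid for an arbitrarily small $\eta>0$.

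## 3 Schedulers and Their Cost

We replace the auction by an arbitrary communication protocol.

**Definition 1 (Schedulers).** A *scheduler* for $k$ tenders is an infinite rooted tree with two kinds of nodes. A *message node* belongs to one tender, which selects one of its two children by sending a bit. An *output node* has one child and carries a symbol. Every branch has infinitely many output nodes.

- In a *turn scheduler*, the symbol is an index $i$, and Tender $i$ chooses the next vertex.
- In an *action scheduler*, the graph is binary, and the symbol is the label of the next edge.

The *cost* $c(t)$ is the largest number of message nodes that precede the $t$-th output node on a branch. It is finite by König's lemma.

A *tender* is a strategy for one of the $k$ seats. It sees the graph, all bits sent, and the path so far. It is *robust* for $\Phi$ if the path belongs to $\Phi$ whatever the other tenders do. Sealed or simultaneous messages give no extra power, since robustness quantifies over all behaviours of the others.

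**Definition 2 (Support).** Budgets $B_1,\dots,B_k$ are *compatible* if they are positive and $\sum_iB_i<1$. A scheduler *supports* them if, for every graph, every $i$, and every objective $\Phi$ with $\mathit{Th}(\Phi)<B_i$, seat $i$ has a tender that is robust for $\Phi$. For action schedulers, only binary graphs are considered.

Support is the guarantee behind strong decentralized synthesis in [3]: the tenders are designed separately, and their composition meets all objectives.

**Problem 1.** Given compatible budgets, determine the least cost of a scheduler that supports them.

**Example 1.** Consider the action scheduler in which two tenders take turns naming the next label. Its cost is $t$. The objective "one of the labels in positions $2,4,\dots,2n$ is 1" has threshold at most $2^{-n}$, yet Tender 1 has no influence on it. So this scheduler supports no compatible budgets. △

## 4 An Aside on Thresholds

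We use bidding games only through the following notion. The lemma is the averaging argument of Lazarus et al. [14], stated for histories.

**Definition 3 (Certificates).** A *certificate* for $\Phi$ is a function $X$ from finite paths to $[0,1]$ such that

1. $X(\rho)\ge\frac12\big(\min_vX(\rho v)+\max_vX(\rho v)\big)$, where $v$ ranges over the successors of the last vertex of $\rho$, and
2. along every infinite path outside $\Phi$, the value of $X$ is eventually always 1.

**Lemma 1.** $\mathit{Th}(\Phi)$ is the infimum of $X(v^0)$ over all certificates $X$ for $\Phi$.

*Proof.* Given $X$ and a budget above $X(v^0)$, the protagonist bids half the difference between the maximum and the minimum in (1), and moves to a minimizer. The excess of its budget over $X$ never decreases. Hence $X<1$ forever, and $\Phi$ holds.

Conversely, take a winning strategy from budget $B$ and put $X(v^0)=B$. To each path $\rho$ with $X(\rho)<1$ we attach a history, consistent with the strategy, that ends with budget $X(\rho)$. Suppose that the strategy then bids $a$ and chooses $v$. Put $X(\rho v)=X(\rho)-a$; this history arises when the opponent bids 0, and moves to $v$ if it wins the tie. For $v'\ne v$ put $X(\rho v')=\min\{1,X(\rho)+a\}$. If this is below 1, the opponent can bid $a$ and move to $v'$. Once $X$ equals 1, keep it at 1. Condition (1) is immediate. A path along which $X<1$ is a play of the strategy, which gives (2). Finally, $X\equiv1$ is always a certificate. ∎

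On a binary graph, (1) says that $X$ is a supermartingale under uniformly random labels. If $\Phi$ depends only on the first $n$ labels, then the conditional probability of violating $\Phi$ is a certificate. So $\mathit{Th}(\Phi)$ is at most the probability of violating $\Phi$.

## 5 Turn Schedulers on General Graphs

Throughout this section, fix compatible budgets $B_1,B_2$.

### 5.1 A menu of about $\sqrt t$ prices

We use cut-and-choose: one tender posts a price for the move, and the other buys or sells. Each tender keeps a budget above a strictly *concave* function of its certificate. Concavity yields a surplus quadratic in the bid, which pays for rounding large bids coarsely.

**Lemma 2.** Some turn scheduler supports $B_1,B_2$ with cost $\frac12t\log t+O(t\log\log t)$.

*Proof.* Put $\varepsilon=(1-B_1-B_2)/4$, $r_t=\varepsilon/\log(t+2)$, $\delta_t=r_{t-1}-r_t$, and $K_t=\lceil2/\sqrt{\varepsilon\delta_t}\,\rceil$. The menu of step $t$ is
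$$P_t=\{j\delta_t:0\le j\le K_t\}\cup\{4/(\varepsilon j):1\le j\le K_t\}.$$
For every $d\in[0,1]$ there is $p\in P_t$ with
$$d-\varepsilon d^2/4-\delta_t\le p\le d.\tag{1}$$
Indeed, if $d\le K_t\delta_t$, round down to a multiple of $\delta_t$. Otherwise $d>4/(\varepsilon K_t)$, and we take $p=4/(\varepsilon j)$ with $j=\lceil4/(\varepsilon d)\rceil\le K_t$. Then $d-p=dp\,(1/p-1/d)\le\varepsilon d^2/4$.

The scheduler keeps accounts $w_1+w_2=1$, initially $w_i=B_i+2\varepsilon$. In step $t$, Tender 1 posts $p\in P_t$; an invalid price, or one above $w_1$, is read as 0. Tender 2 then says whether it buys. If it does and $p\le w_2$, it pays $p$ to Tender 1 and moves. Otherwise Tender 1 pays $p$ to Tender 2 and moves. Since $\delta_t=\Theta(1/(t\log^2(t+1)))$, the step costs $\frac12\log t+\log\log(t+1)+O(1)$ bits.

Let $X$ be a certificate with $X(v^0)<B_i$. The function $\varphi(x)=x+\varepsilon x(1-x)$ is increasing on $[0,1]$, with slope at most 2 and $\varphi(1)=1$. Tender $i$ maintains the invariant $w_i\ge\varphi(X)+r_t$ after step $t$. The invariant holds initially and implies $X<1$, so it gives robustness.

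Before step $t$, let $\ell$ and $h$ be the least and the greatest value of $X$ after one move, and let $d=(\varphi(h)-\varphi(\ell))/2\le h-\ell$. We have
$$\varphi\Big(\frac{\ell+h}2\Big)=\frac{\varphi(\ell)+\varphi(h)}2+\frac{\varepsilon(h-\ell)^2}4 .$$
With $s=\varepsilon d^2/4+\delta_t$, the invariant therefore gives
$$w_i\ \ge\ \varphi(\ell)+d+s+r_t\ =\ \varphi(h)-d+s+r_t.$$
So the tender can afford any $p\le d$, and keeps the invariant by paying it and moving to a minimizer. It also keeps the invariant by receiving any $p\ge d-s$, wherever the other tender moves. Thus Tender 1 posts a price satisfying (1), and Tender 2 buys iff $p\le d$, each using its own $d$. ∎

### 5.2 A matching lower bound

An arbitrary scheduler need not work step by step, and its tenders can discuss the future in advance. We design graphs in which a tender that does not move loses its knowledge of the future.

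**Lemma 3.** Every turn scheduler that supports $B_1,B_2$ has $c(n)\ge\frac12n\log n-O(n)$.

*Proof.* **The graphs.** Let $M=\lceil\sqrt n\,\rceil$. The $M$ integers in $[2M,3M)$ are the *ordinary stakes*, and $4M$ is the *special stake*. A *plan* is a finite sequence of stakes in which only the first may be special. Vertices are pairs $(x,\alpha)$ of an integer and a plan. The successors of $(x,a\alpha)$ are
$$(x-a,\alpha)\qquad\text{and}\qquad(x+a,\gamma)\ \text{ for every plan }\gamma\text{ with }|\gamma|=|\alpha|.$$
A vertex with the empty plan is a sink, and it is a target iff $x\le0$. Each initial vertex reaches finitely many vertices, and so defines a graph with a reachability objective.

For $\kappa>0$, the function $\min\{1,\exp(\kappa x+8\kappa^2M^2|\alpha|)\}$ is a certificate, since $\cosh(\kappa a)\le\exp(8\kappa^2M^2)$ for all stakes $a$. Take $\kappa=C/(16M^2)$. For $|\alpha|=n$, the threshold from $(-Cn,\alpha)$ is then at most $\exp(-C^2/128)$. Fix an integer $C$ for which this is below $B_1$ and $B_2$.

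**The induction.** Cut the scheduler just after its $n$-th output. For a node $u$, let $r$ be the number of outputs still to come, and $c_u$ the largest number of message nodes still to come, counting $u$ itself in both cases. Put
$$T(u)=2^{c_u}(2/M)^r.$$
Let $W_i(u)$ be the set of vertices $(x,\alpha)$ with $|\alpha|=r$ from which Tender $i$ can force a target when the scheduler is at $u$. Write $-i$ for the other tender, and $\xi$ for a uniformly random sequence of ordinary stakes of the appropriate length. Put $H_a=2^{3M}$ for ordinary $a$, and $H_{4M}=M2^{3M}$. We prove, from the leaves up, that for all integers $x,y$:

- **(A)** $2^{x+y}\Pr[(x,\xi)\in W_1(u)\text{ and }(y,\xi)\in W_2(u)]\le T(u)$.
- **(B)** If $r\ge1$ and $(x,a\alpha)\in W_i(u)$, then $2^{x+y}\Pr[(y,(4M)\xi)\in W_{-i}(u)]\le H_aT(u)$.

Here $(4M)\xi$ is the special stake followed by $\xi$.

Call $y$ *safe* for a tender at $u$ if $(y,\gamma)$ is in its winning set for every plan $\gamma$ of length $r$. If $y$ is safe for $-i$ at $u$, then (A) and (B) imply:

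- **(A′)** $2^{x+y}\Pr[(x,\xi)\in W_i(u)]\le T(u)$.
- **(B′)** If $(x,\alpha)\in W_i(u)$, then $2^{x+y}\le M2^{3M}T(u)$. The factor $M$ can be dropped if $\alpha$ contains only ordinary stakes.

For $r=0$, all these statements hold because $T(u)=1$ and winning means having a non-positive counter.

*Message nodes.* The owner's winning set is the union of its winning sets at the two children, and the other tender's is the intersection. Each child $u'$ has $T(u')\le T(u)/2$. So (A) follows by a union bound, as does (B) when $-i$ owns $u$. When $i$ owns $u$, apply (B) at a child where $(x,a\alpha)$ is winning.

*Output nodes.* By symmetry, suppose that Tender 1 is scheduled. Let $u'$ be the child, and write $T=T(u)$ and $T'=T(u')=(M/2)T$. Below, $x$ is always the counter of Tender 1 and $y$ that of Tender 2. We may assume $2^{x+y}>T$, since otherwise both claims are trivial. We first show:

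> $(*)$ If $(x,a\alpha)\in W_1(u)$ and $(y,b\beta)\in W_2(u)$, then $y+b$ is safe for Tender 2 at $u'$, and $(x-a,\alpha)\in W_1(u')$.

The first part holds because Tender 2 does not move. If the second fails, then $(x+a,\gamma)\in W_1(u')$ for some $\gamma$. By (B′) and $a+b\ge4M$, we get $2^{x+y}\le M2^{-M}T'=M^22^{-M-1}T\le T$, a contradiction.

For (A), let $a^*$ be the largest ordinary stake such that $y+a^*$ is safe for Tender 2 at $u'$. If there is none, the probability is 0. Otherwise, by $(*)$ and (A′), it is at most
$$\frac1M\sum_{a\le a^*}\Pr[(x-a,\xi)\in W_1(u')]\le\frac1M\sum_{a\le a^*}2^{a-a^*-x-y}\,T'\le2^{-x-y}\,T .$$

For (B), we may assume that the probability is positive. Suppose $i=1$, with $(x,a\alpha)\in W_1(u)$. By $(*)$, the value $y+4M$ is safe for Tender 2 at $u'$, and $(x-a,\alpha)\in W_1(u')$. As $\alpha$ has only ordinary stakes, (B′) gives
$$2^{x+y}\le2^{a-M}(M/2)\,T\le H_aT.$$
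Suppose $i=2$, with $(y,b\beta)\in W_2(u)$. By $(*)$ and (A′),
$$2^{x+y}\Pr[(x,(4M)\xi)\in W_1(u)]\le2^{4M-b}(M/2)\,T\le2^{3M}T\le H_bT.$$

**Conclusion.** At the root, both tenders win from $(-Cn,\xi)$ for every $\xi$, because the scheduler supports $B_1,B_2$. So (A) gives $2^{-2Cn}\le2^{c(n)}(2/M)^n$. ∎

Lemmas 2 and 3 together give our first result.

**Theorem 1 (Cost of turn schedulers).** For all compatible $B_1,B_2$, some supporting turn scheduler has cost $\frac12t\log t+O(t\log\log t)$, and every supporting turn scheduler has cost at least $\frac12t\log t-O(t)$.

**Remark 1.** The restriction to two tenders is necessary: no turn scheduler supports three positive budgets. The objective "at least $2n/5$ of the first $n$ labels are 0" has threshold tending to 0. Run three robust tenders for it, each on its own copy of the graph, where the others always choose label 1. Each must be scheduled in $2n/5$ of the first $n$ steps, which is impossible.

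## 6 Action Schedulers on Binary Graphs

Throughout this section, fix $k\ge2$ and compatible budgets $B_1,\dots,B_k$, and let $\varepsilon=1-\sum_iB_i$. A *protocol* is a finite tree of message nodes.

### 6.1 One bit per tender per step

The tenders negotiate a whole block of moves at once. They first agree on a short list of candidate blocks that is representative for all of them, and then bid within the list. Almost all bits are spent on the first phase.

**Lemma 4 (Selection).** Let $Z$ be a probability space and $\mathcal X$ a finite set of measurable functions $Z\to[0,1]$ that contains the zero function. Let $0<\delta\le\frac12$ and $b_1,\dots,b_k\ge0$. Let $K$ be the least power of two with $2^K>k|\mathcal X|$. There is a protocol of depth
$$k\log K+O\big(\log^2((\log K)/\delta)\big)$$
whose leaves carry labels $(z,b'_1,\dots,b'_k)$, with $z\in Z$, $b'_i\geq 0$ and $\sum_ib'_i\le\sum_ib_i+\delta$, and which has the following property. For every $i$ and every $Y\in\mathcal X$ with $\mathbb EY\le b_i$, Tender $i$ can force a leaf with $Y(z)\le b'_i$.

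*Proof.* First suppose that the tenders cooperate, and that Tender $i$ holds $Y_i\in\mathcal X$ with $\mathbb EY_i\le b_i$.

Let $m=2^h\ge2$ be the least power of two with $\exp(-m\delta^2/(2k^2))\le K^{-k}$, so that $m=O((\log K)/\delta^2)$. Fill each cell of a table indexed by $\{1,\dots,K\}^k$ with a list of $m$ points of $Z$, all sampled independently. A cell is *good* for $Y$ if the mean of $Y$ on its list is at most $\mathbb EY+\delta/(2k)$. By Hoeffding's inequality, a cell is bad with probability at most $K^{-k}$.

Fixing the $i$-th index gives a *slice* of $K^{k-1}$ cells, which are all good with probability at least $\frac12$. The $K$ slices in direction $i$ are independent. As $k|\mathcal X|2^{-K}<1$, some table has an entirely good slice for every direction and every $Y\in\mathcal X$. Fix such a table. Each tender names a good slice in its direction, using $\log K$ bits. The slices meet in a cell on whose list $\sum_iY_i$ has mean at most $\sum_ib_i+\delta/2$.

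The list is now halved $h$ times. Each tender announces the mean of $Y_i$ on the first half minus its mean on the current list, to within $\delta/(2kh)$. The first half is kept iff the announcements sum to at most 0, and otherwise the second is kept. Each round costs $O(\log(h/\delta))$ bits and raises the mean of $\sum_iY_i$ by at most $\delta/(2h)$. So the final point $z$ satisfies $\sum_iY_i(z)\le\sum_ib_i+\delta$.

It remains to remove cooperation. The input tuples that reach a node form a product $R_1\times\dots\times R_k$. If a bit would lead to an empty product, read it as the opposite bit. At a leaf with point $z$, put $b'_i=\max_{Y\in R_i}Y(z)$. The tuple of maximizers reaches this leaf, so $\sum_ib'_i\le\sum_ib_i+\delta$. A tender that follows the protocol with $Y$ keeps $Y\in R_i$, whatever the others send. ∎

**Lemma 5.** Some action scheduler supports $B_1,\dots,B_k$ with cost $kt+O(\sqrt t\log t)$.

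*Proof.* Block $j$ has length $L_j=\lceil j\log^2(j+1)\rceil$. Let $q_j=\lceil(k+1)j(j+1)/\varepsilon\rceil$. The scheduler keeps accounts $w_i$, initially $B_i$. For block $j$ it runs Lemma 4 with

- $Z=\{0,1\}^{L_j}$ under the uniform distribution,
- $\mathcal X$ the set of all functions $Z\to\{0,1/q_j,\dots,1\}$, and
- $\delta=1/q_j$ and $b_i=w_i+1/q_j$.

It then outputs $z$ and sets $w_i=b'_i$. The sum of the accounts grows by at most $(k+1)/q_j\le\varepsilon/(j(j+1))$, and so stays below 1.

Let $X$ be a certificate with $X(v^0)<B_i$, viewed as a function on words. Tender $i$ maintains $X(x)\le w_i$, where $x$ is the output of the completed blocks. To do so, it takes for $Y(z)$ the value $X(xz)$, rounded up to a multiple of $1/q_j$. Since $X$ is a supermartingale, $\mathbb EY\le b_i$. Hence $X<1$ at the end of every block, and the tender is robust.

In block $j$ we have $\log K=L_j+O(\log(j+1))$, so the block costs $kL_j+O(\log^2(j+1))$ bits. If step $t$ lies in block $J\geq2$, then $c(t)\le kt+O(J\log^2J)$ and $t=\Omega(J^2\log^2J)$. The bound follows. ∎

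### 6.2 The square-root overhead is necessary

We now show that every scheduler wastes $\Omega(1)$ bits per block of about $\sqrt t$ moves, unless it commits to those moves far in advance. The tool is a stability version of the length–width inequality of Moore and Shannon [16].

Consider a protocol with weights $a(\ell)\ge0$ on its leaves. Evaluate it bottom-up, taking sums at the nodes of Tender $i$ and minima at the other nodes, and call the result $\mathrm{val}_i(a)$. By choosing minimizers, the other tenders can confine the play to a set of leaves of total weight $\mathrm{val}_i(a)$.

For a randomized strategy of Tender $i$, let $p_i(\ell)$ be the product of the probabilities of its own bits on the branch to $\ell$. For any $k$ such strategies,
$$\sum_\ell\prod_ip_i(\ell)=1.\tag{2}$$

**Lemma 6 (Length–width).** For all weights $a$, Tender $i$ has a randomized strategy with $\mathrm{val}_i(a)\,p_i(\ell)\le a(\ell)$ for all $\ell$. Consequently, $\prod_i\mathrm{val}_i(a_i)\le\sum_\ell\prod_ia_i(\ell)$ for all weights $a_1,\dots,a_k$.

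*Proof.* The tender chooses children in proportion to their values, and arbitrarily if both are 0. By induction from the root, $\mathrm{val}_i(a)\,p_i(u)$ is at most the value of $u$, for every node $u$. For the second claim, multiply over $i$ and use (2). ∎

Given signs $\sigma(\ell)=\pm1$, define *tilted* weights by
$$a_1^\sigma=(1+\sigma/2)\,a_1,\qquad a_2^\sigma=(1-\sigma/2)\,a_2,\qquad a_i^\sigma=a_i\quad(i\ge3).$$
The *area* of a leaf is $w(\ell)=\prod_ia_i^\sigma(\ell)=\frac34\prod_ia_i(\ell)$, which does not depend on $\sigma$. Let $A$ be the total area, $A_\pm$ the area of the leaves of each sign, and $P(\sigma)=\prod_i\mathrm{val}_i(a_i^\sigma)$. Lemma 6 gives $P(\sigma)\le A$. When both signs carry substantial area, this cannot be nearly tight for both $\sigma$ and $-\sigma$.

**Lemma 7 (Stability).** $P(\sigma)+P(-\sigma)\le2A-\frac12\min\{A_+,A_-\}$.

*Proof.* Unprimed symbols refer to $\sigma$, and primed ones to $-\sigma$. If $P=0$ or $P'=0$, the claim follows from Lemma 6, so assume that both are positive. Take the strategies of Lemma 6, and put
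$$a=a_1^\sigma,\quad U=\mathrm{val}_1(a),\quad p=p_1,\qquad b=\prod_{i\ge2}a_i^\sigma,\quad V=\prod_{i\ge2}\mathrm{val}_i(a_i^\sigma),\quad q=\prod_{i\ge2}p_i.$$
Then $P=UV$, $Up\le a$, $Vq\le b$, and $ab=a'b'=w$. On leaves of positive area, define $x=Up/a$ and $y=Vq/b$, which lie in $[0,1]$, and $r=a/a'=3^{\sigma}$. All sums below range over these leaves.

Apply (2) to each of the four pairs $(p,q)$, $(p',q')$, $(p,q')$, and $(p',q)$. This gives
$$\sum wxy=P,\quad\sum wx'y'=P',\quad\sum wr\,xy'\le UV',\quad\sum wr^{-1}x'y\le U'V.$$
With $\kappa=\sqrt{UV'/(U'V)}$, the last two inequalities yield
$$\sum w\Big(\frac r\kappa\,xy'+\frac\kappa r\,x'y\Big)\le2\sqrt{PP'}\le P+P'.\tag{3}$$

We always have $r/\kappa+\kappa/r\ge2$. As $r\in\{3,\frac13\}$, the same expression is at least 3 on all leaves of one of the two signs. Let $g=3$ on those leaves and $g=2$ on the others. Both $xy'$ and $x'y$ are at least $xyx'y'$, and $xyx'y'\ge1-(1-xy)-(1-x'y')$. So, with $D=2A-P-P'$, the left side of (3) is at least
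$$\sum wg\,xyx'y'\ \ge\ 2A+\min\{A_+,A_-\}-3D.$$
The right side of (3) is $2A-D$. Hence $2D\ge\min\{A_+,A_-\}$. ∎

**Lemma 8.** Suppose that an action scheduler supports $B_1,\dots,B_k$.

1. For all $n$, we have $c(n)\ge kn+\sum_i\log B_i$.
2. If $n=J^2$ and $c(t)\le kt+s$ for all $t\le n$, where $s\ge0$ is an integer, then $s\ge J\log\frac{32}{31}-O(\sqrt J)$.

*Proof.* We start with an observation.

> $(\dagger)$ If the tenders other than $i$ can force the first $n$ labels into a set $S$, then $|S|\ge B_i2^n$.

Indeed, on the complete binary tree of depth $n$, no tender in seat $i$ is then robust for reaching a leaf outside $S$. This objective has threshold at most $|S|2^{-n}$.

Cut the scheduler after its $n$-th output and contract the output nodes. Giving every leaf weight $2^{-n}$ in Lemma 6, we get $\prod_iB_i\le2^{c(n)-kn}$. This proves the first claim.

**Setup.** For the second claim, pad the protocol with ignored bits to a complete binary tree of depth $s+kn$. Split the output into $J$ blocks $z_1,\dots,z_J\in\{0,1\}^J$. Let *level* $j$ consist of the nodes at depth $s+kjJ$. A node at level $j$ determines $z_1,\dots,z_j$.

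We will choose *balanced* functions $\sigma_j\colon\{0,1\}^J\to\{\pm1\}$, that is, functions that take both values equally often. They define probability distributions
$$\mu_{1,j}(z)=2^{-J}(1+\sigma_j(z)/2),\qquad\mu_{2,j}(z)=2^{-J}(1-\sigma_j(z)/2),$$
and $\mu_{i,j}$ is uniform for $i\ge3$.

For $u$ at level $j$, let $m_i(u)\in[0,1]$ be the least measure, under $\mu_{i,j+1}\times\dots\times\mu_{i,J}$, of a set into which the tenders other than $i$ can force $(z_{j+1},\dots,z_J)$ from $u$. Let $e_j$ be the average of $\prod_im_i(u)$ over level $j$. Then $e_J=1$, and $e_j$ depends only on $\sigma_{j+1},\dots,\sigma_J$.

**One block.** Suppose that $\sigma_{j+1},\dots,\sigma_J$ have been chosen, and let $\sigma_j$ be a uniformly random balanced function. Fix $u$ at level $j-1$, and consider the protocol from $u$ down to level $j$. Each of its $2^{kJ}$ leaves $\ell$ determines a $j$-th block $z(\ell)$. Put $a_i(\ell)=2^{-J}m_i(\ell)$ and $\sigma(\ell)=\sigma_j(z(\ell))$. By a union bound,
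$$m_i(u)\le\mathrm{val}_i(a_i^\sigma).$$
The total area $A$ is $\frac34$ times the average of $\prod_im_i(\ell)$ over these leaves. Let $A_z$ be the area of the leaves with block $z$. We claim that
$$\mathbb E\prod_im_i(u)\le\tfrac{31}{32}A+k2^{1-J}.\tag{4}$$
If $A=0$, this follows from Lemma 6. Otherwise there are two cases.

*Case 1: $A_z\le A/2$ for all $z$.* Two distinct blocks receive different signs with probability at least $\frac12$. Hence
$$\mathbb E\min\{A_+,A_-\}\ge\frac{\mathbb E[A_+A_-]}A\ge\frac{A^2-\sum_zA_z^2}{4A}\ge\frac A8.$$
Since $\sigma$ and $-\sigma$ have the same distribution, Lemma 7 gives $\mathbb EP(\sigma)\le\frac{31}{32}A$.

*Case 2: $A_z>A/2$ for some $z$.* Let $\tilde a_i$ be $a_i$ with the weights of the leaves with block $z$ set to 0. All outputs that begin with $z$ together have measure at most $2^{1-J}$. So $m_i(u)\le\mathrm{val}_i(\tilde a_i^\sigma)+2^{1-J}$. Using $m_i(u)\le1$ and then Lemma 6,
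$$\prod_im_i(u)\le\prod_i\mathrm{val}_i(\tilde a_i^\sigma)+k2^{1-J}\le A/2+k2^{1-J}.$$

This proves (4). Averaging over $u$, we can fix $\sigma_j$ so that $e_{j-1}\le\theta e_j+k2^{1-J}$, where $\theta=\frac34\cdot\frac{31}{32}$.

**All blocks.** Since $\theta>\frac12$, we obtain $e_0\le\theta^J+8k2^{-J}\le9k\theta^J$. Define $m_i$ at the root in the same way as at level 0. Applying Lemma 6 to the first $s$ bits gives
$$\prod_im_i(\mathrm{root})\le9k\,2^s\,\theta^J.\tag{5}$$

By $(\dagger)$, we have $m_i(\mathrm{root})\ge B_i$ for $i\ge3$. For $i\in\{1,2\}$, the density of $\prod_j\mu_{i,j}$ with respect to the uniform distribution is $(3/4)^{J/2}\,3^{\pm\Sigma/2}$, where $\Sigma=\sum_j\sigma_j(z_j)$. Under the uniform distribution, $\Sigma$ is a sum of $J$ independent fair signs. By Chebyshev's inequality, $|\Sigma|\le\sqrt{2J/B_i}$ outside a set of uniform measure at most $B_i/2$. With $(\dagger)$, this gives
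$$m_i(\mathrm{root})\ge\frac{B_i}2\,(3/4)^{J/2}\,3^{-\sqrt{J/(2B_i)}}.$$
So the left side of (5) is at least $(3/4)^J2^{-O(\sqrt J)}$, and the claim follows. ∎

Since $\log\frac{32}{31}>\frac1{22}$, Lemma 8 shows that for every large square $n$, some $t\le n$ has $c(t)-kt>\sqrt n/22$. These values of $t$ are unbounded, because the excess is. Together with Lemma 5, we obtain our second result.

**Theorem 2 (Cost of action schedulers).** For every $k\ge2$ and all compatible $B_1,\dots,B_k$, some action scheduler supports them on binary graphs with cost $kt+O(\sqrt t\log t)$. Every supporting action scheduler has $c(t)\ge kt-O(1)$ for all $t$, and $c(t)>kt+\sqrt t/22$ for infinitely many $t$.

If the size of the graph is bounded in advance, a single negotiation suffices.

**Corollary 1 (Graphs of known size).** Fix $k\ge2$ and compatible budgets. Suppose that support is required only for parity objectives on binary graphs with at most $N$ vertices, and that the action scheduler may depend on $N$. The least total number of bits over the whole infinite run lies between $k\log N-O(1)$ and $k\log N+O((\log\log N)^2)$.

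*Proof.* The proof of Lemma 8(1) uses only the complete binary tree of depth $n$, where reaching a set of leaves is a parity objective. Taking $n=\lfloor\log(N+1)\rfloor-1$ gives the lower bound.

For the upper bound, let $Z=\{0,1\}^\omega$ with the uniform measure. For each graph and objective in the class, put the indicator $Y$ of the violating words in $\mathcal X$. There are $2^{O(N\log N)}$ such functions. Certificates are supermartingales that eventually equal 1 on violating words, so $\mathbb EY\le\mathit{Th}(\Phi)$ by Fatou's lemma and Lemma 1. Run Lemma 4 with $b_i=B_i$ and $\delta=\varepsilon/2$, and output $z$. Every $b'_i$ is below 1, so Tender $i$ can force $Y(z)=0$. ∎

## 7 Related Work

*Discrete bidding* [9,1] is the established way to make bids finite, and [1] points out that the number of bid levels must be small in practice. This line of work fixes an auction with finitely many coins and analyses a given game. Limits of fine granularity are studied in [9,15]. We instead optimize over all protocols, and require one protocol to serve all graphs. We know of no earlier lower bound for this problem.

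Auction-based scheduling was recently extended to more than two tenders through multi-player bidding games [4,7], whose winning regions need not be described by thresholds. Our action scheduler retains the two-player thresholds for any number of tenders, on binary graphs. *Decoupled planning* [2] also uses schedulers that are oblivious to the graph. Its schedulers are random, its agents follow conventions, and they exchange sets of safe actions. Its guarantee is almost-sure satisfaction under those conventions, whereas ours is sure satisfaction against arbitrary partners.

Technically, the closest work is on *monotone formulas*. With two tenders and a single block, choosing an output is a Karchmer–Wigderson game [12] for approximate majority. For that one-shot problem, the rate of two bits per output bit already follows from Valiant's amplification [18] and the length–width inequality [16]. Multi-party versions of the game are studied in [13]. The table in Lemma 4 adapts Newman's sampling argument [17], and the halving phase is the method of conditional expectations. Exchanging strategies in Lemma 7 is in the spirit of the cut-and-paste lemma [5]. What is new in Thm. 2 is the infinite run with outputs due on time, the rate for $k$ tenders with unequal budgets, and the square-root lower bound.

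*Collective sampling* [11] and condensing against online adversaries [8] also protect an output from malicious senders. There the honest parties are random, and the guarantees are probabilistic.

Our growing blocks resemble the coding of Gács [10], whose overhead is also of square-root order up to a logarithm. In that setting, Barmpalias and Lewis-Pye [6] reduced the overhead to a logarithmic one by abandoning blocks. Lemma 8 rules out such an improvement here.

## 8 Conclusion and Future Work

We determined how much communication the guarantee of auction-based scheduling requires in two settings. Selecting one of two tenders on general graphs takes $(\frac12+o(1))\log t$ bits per step. Selecting the move on binary graphs takes asymptotically one bit per tender per step.

Three questions remain open. First, the graphs in Lemma 3 have large out-degree, and we do not know whether a turn scheduler can have linear cost on binary graphs. Second, the tables of Lemma 5 can be found by exhaustive search, but we have no efficient construction at the optimal rate. Third, a factor of $\log t$ separates the second-order terms in Thm. 2.
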